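# GLOBAL CONVERGENCE OF QUASI-NEWTON RECURSIVE SUBSTITUTION FOR CONVEX PROGRAMS WITH BOUNDED VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve a convex program that satisfies Slater's condition on a compact convex set, using convex, possibly nondifferentiable, subproblems and a line search on an exact penalty function. Each subproblem may contain a positive semidefinite quadratic term. We do not assume that its matrix stays bounded, only that its curvature along the steps is on average at most proportional to the subproblem multipliers. For functions with locally Lipschitz gradients, Powell's damped BFGS update has this property automatically. The distance to the solution set tends to zero for a large fixed penalty parameter, and also under an averaging rule for the parameter. Under the usual rule, which keeps the parameter above every multiplier, the Cesàro means of the distance tend to zero if the models have quadratic error. For twice continuously differentiable programs satisfying the second order sufficient condition, the damped BFGS method converges R-linearly under all three rules, from any starting point in the set and any positive definite matrix.

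## 1. Introduction

Many algorithms for nonlinear programming replace the given problem, at the current point, by an easier convex subproblem. They then search toward the solution of the subproblem for a lower value of an exact penalty function. Following Rosenberg [23], we speak of *recursive substitution*. Han [11] proved global convergence for quadratic subproblems, provided that their matrices are bounded and uniformly positive definite and that the penalty parameter dominates their multipliers.

For convex programs, Theorem 6 of [23] extends Han's result to general convex subproblems, which need not be differentiable. It assumes Slater's condition, an objective bounded below, a bounded feasible region, exact line searches, and unique solutions of the program and of every subproblem. It also assumes that all data of a subproblem other than the current point, in particular any Hessian approximation, lie in a compact set chosen in advance. The penalty parameter must exceed a threshold that depends on this set.

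The last assumption is the serious one. The matrices used in practice come from Powell's damped BFGS formula [19], which provides no such compact set. Without constraints none is needed: Powell [18] proved that BFGS with Wolfe line searches minimizes smooth convex functions with bounded level sets. The trace and determinant technique behind his proof was developed further in [7,9]. With nonlinear constraints there is a new obstacle. The update uses the gradient of the Lagrangian, so large multipliers produce large matrices, and large matrices produce large multipliers. The obvious estimates allow both, and the penalty parameter with them, to grow exponentially.

The results known to us avoid this feedback. Powell's analysis [20] assumes convergence of the iterates and conditions on the generated matrices. Byrd and Nocedal [8] treat reduced Hessian methods for equality constraints, and both they and Liu and Li [15] use a criterion for skipping updates. Armand, Gilbert, and Jan-Jégou [1,2] obtain global convergence for BFGS interior point methods under strong convexity. Trust region theory tolerates unbounded matrices if their growth is limited beforehand [13,21]. The general model-based frameworks of [3,5,16] impose uniform conditions on the models.

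In this paper we control the feedback instead. Throughout, the program is convex and satisfies Slater's condition, and its variables lie in a compact convex set that is retained in every subproblem. If the feasible region is bounded, any box containing it will do. We add a positive semidefinite quadratic term to Rosenberg's subproblem, and require only that its curvature along the steps be, on average, at most proportional to the multipliers. The key fact is that, near the feasible region, a large multiplier forces a curvature that is larger still. A BFGS step of this kind removes more from the trace of the matrix than the multiplier can add.

We prove that the distance to the solution set tends to zero for every fixed penalty parameter above a threshold independent of the starting point and starting matrix. The same holds for an averaging rule that needs no knowledge of the threshold. For the usual rule, which keeps the parameter above all multipliers, we prove convergence in the Cesàro mean when the models have quadratic error. Solutions need not be unique, line searches may be inexact, and Theorem 6 of [23] follows as a corollary.

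For functions with locally Lipschitz gradients, these results cover the Han–Powell method with a nondecreasing penalty parameter. To our knowledge, this is the first global convergence theorem for that method with nonlinear convex constraints that assumes nothing about the generated matrices or multipliers. For twice continuously differentiable programs, the second order sufficient condition gives R-linear convergence, without strong convexity, unique multipliers, or strict complementarity.

Section 2 relates the multipliers of a subproblem to its curvature. Sections 3 and 4 examine one line search and one matrix update. The global convergence theorem is proved in Section 5, and rates are derived in Section 6. Section 7 shows that two of the hypotheses are sharp and states what remains unproved.

## 2. Subproblems and Their Multipliers

We consider *convex program* $\mathcal C$:

$$\text{minimize } f_0(x)\quad\text{subject to } f_k(x)\le0,\ \ k=1,\dots,p,\qquad x\in X,$$

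where each $f_k:R^m\to R$ is convex and $X$ is a compact convex set of diameter $D$. We assume that $\mathcal C$ is *superconsistent*: for some $x^0\in X$ and $\sigma>0$ we have $f_k(x^0)\le-\sigma$, $k=1,\dots,p$. Let $f^*$ be the optimal value and $S$ the solution set, and put

$$V(x)=\sum_{k=1}^p\max(0,f_k(x)),\qquad \theta_\rho=f_0+\rho V .$$

The norm $\|\cdot\|$ is Euclidean, and $D_df(x)$ is a directional derivative. Sums over $k$ run from $1$ to $p$. The letters $c$ and $C$ denote positive constants that may depend on the run of the algorithm, but not on the iteration, and may change from line to line. The lower and upper *densities* of a set $I$ of indices are the lower and upper limits of $\#\{i\in I:i<n\}/n$. We use Markov's inequality in the following form: if $b_i\ge0$ and $\limsup n^{-1}\sum_{i<n}b_i\le M$, then $\{i:b_i>K\}$ has upper density at most $M/K$. Proofs end with $\otimes$.

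Our *models* are those of [23]. Let $W$ be a nonempty compact subset of a Euclidean space. For $k=0,\dots,p$, let $\bar f_k(x,y,w)$ be continuous on $R^m\times R^m\times W$ and convex in $x$, with

$$\bar f_k(y,y,w)=f_k(y),\qquad \partial_1\bar f_k(y,y,w)=\partial f_k(y),$$

where $\partial_1$ is the subdifferential in $x$. For $k\ge1$ we also require $\bar f_k(x,y,w)\le f_k(x)$. The equality $\bar f_0(y,y,w)=f_0(y)$ is not assumed in [23], but it can be arranged by adding a function of $(y,w)$ to $\bar f_0$. Let $\Omega$ be the difference between the maximum and the minimum of $\bar f_0$ on $X\times X\times W$.

The models have *quadratic error* if, for some $L>0$,

$$|f_k(x)-\bar f_k(x,y,w)|\le \tfrac L2\|x-y\|^2\qquad(x,y\in X,\ w\in W,\ 0\le k\le p).$$

This is assumed only where stated. It holds for the linearizations of functions with locally Lipschitz gradients. It also holds if $f_k$ is the sum of such a convex function and an arbitrary finite convex function, and only the former is linearized.

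Fix $y\in X$, $w\in W$, and a symmetric positive semidefinite matrix $B$, and abbreviate $\bar f_k(x,y,w)$ to $\bar f_k(x)$. *Subproblem* $\bar{\mathcal C}(y,w,B)$ is

$$\text{minimize } \bar f_0(x)+\tfrac12\langle x-y,B(x-y)\rangle\quad\text{subject to } \bar f_k(x)\le0,\ \ k=1,\dots,p,\qquad x\in X .$$

Since $\bar f_k(x^0)\le-\sigma$ and $X$ is compact, it has a solution $z$ and a vector $u\ge0$ of Lagrange multipliers for the constraints $\bar f_k\le 0$ (Theorem 28.2, [22]). Choose any such pair and any $\rho>0$, and set

$$d=z-y,\qquad r=Bd,\qquad a=\langle d,r\rangle,\qquad U=\|u\|_1,\qquad \Delta=\theta_\rho(y)-\bar f_0(z).$$

The *curvature* of the step is $\kappa=\|r\|^2/a$, with $\kappa=0$ if $a=0$. In either case $\|r\|^2=\kappa a$ and $\kappa\le\|B\|$. We write $\bar V$ and $\bar\theta_\rho$ for $V$ and $\theta_\rho$ formed from the models, so that $\Delta=\bar\theta_\rho(y)-\bar\theta_\rho(z)$.

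**LEMMA 1.** For every $x\in X$,

$$\bar f_0(z)+\langle r,z-x\rangle\le\bar f_0(x)+\sum_k u_k\bar f_k(x).\tag{1}$$

Moreover,

$$a+(\rho-\|u\|_\infty)V(y)\le\Delta.\tag{2}$$

*Proof.* The point $z$ minimizes the Lagrangian of the subproblem over $X$, the quadratic term has gradient $r$ at $z$, and $u_k\bar f_k(z)=0$. The first order optimality condition is therefore (1). Taking $x=y$ gives (2). $\otimes$

The next result adds to the classical Slater bound on multipliers the observation that $a$ is controlled by the infeasibility of $y$.

**THEOREM 1.** Let $c_1=\max(1,\ 2\Omega/\sigma,\ 2D\sqrt\Omega/\sigma,\ D^2/\sigma^2)$. Then

$$\sigma U\le\Omega+D\|r\|\tag{3}$$

and

$$U\le c_1\big(1+\sqrt\kappa+\kappa V(y)\big).\tag{4}$$

*Proof.* Taking $x=x^0$ in (1) gives (3). Taking $x=y$ gives $a\le\Omega+UV(y)$. Since $\|r\|=\sqrt{\kappa a}$, it follows that

$$\sigma U\le\Omega+D\sqrt{\kappa\Omega}+D\sqrt{\kappa UV(y)}\le\Omega+D\sqrt{\kappa\Omega}+\frac{\sigma U}2+\frac{D^2\kappa V(y)}{2\sigma}.$$

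Solving for $U$ gives (4). $\otimes$

**LEMMA 2.** Suppose that the models have quadratic error, that $\rho\ge\|u\|_\infty$, and that $e=\theta_\rho(y)-f^*>0$. Let $h=\operatorname{dist}(y,S)$. Then

$$\Delta\ge\min\Big\{\frac e2,\ \frac{e^2}{(2L+\kappa)h^2}\Big\}.$$

*Proof.* Let $z^*$ be the point of $S$ nearest to $y$, and let $x=y+t(z^*-y)$ with $0\le t\le1$. The right side of (1) is at most

$$\theta_\rho(x)+\tfrac L2t^2h^2\le\theta_\rho(y)-te+\tfrac L2t^2h^2.$$

The left side is at least $\theta_\rho(y)-\Delta+a-th\sqrt{\kappa a}$. Since $th\sqrt{\kappa a}\le a+\kappa t^2h^2/4$, we obtain $\Delta\ge te-(2L+\kappa)t^2h^2/4$. Now maximize over $t$. $\otimes$

## 3. Directional Derivatives and the Line Search

We keep the notation of Section 2.

**LEMMA 3.** For any $t,t'\ge0$, the convex functions $tf_0+t'V$ and $t\bar f_0+t'\bar V$ have the same value and the same directional derivatives at $y$. In particular, $y$ minimizes one of them over $X$ if and only if it minimizes the other.

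*Proof.* Directional derivatives of finite convex functions are determined by their subdifferentials (Theorem 23.4, [22]). Hence $f_k(y+\alpha v)-\bar f_k(y+\alpha v)=o(\alpha)$ as $\alpha\downarrow0$, for each $v$ and $k$. It remains to note that $\max(0,\cdot)$ is Lipschitz continuous. $\otimes$

Fix $\eta,\tau\in(0,1)$ and $\beta\in(0,1]$. If $\Delta>0$, the *backtracking step* $\bar\alpha$ is the largest $\alpha\in\{\beta,\beta\tau,\beta\tau^2,\dots\}$ such that

$$\theta_\rho(y+\alpha d)\le\theta_\rho(y)-\eta\alpha\Delta.\tag{5}$$

It exists because $D_d\theta_\rho(y)=D_d\bar\theta_\rho(y)\le-\Delta$. If $\Delta\le0$, we put $\bar\alpha=0$.

**LEMMA 4.** If the models have quadratic error and $\Delta>0$, then

$$\bar\alpha\ge\min\Big\{\beta,\ \frac{2\tau(1-\eta)\Delta}{L(1+p\rho)\|d\|^2}\Big\}.$$

*Proof.* For $0\le\alpha\le1$, convexity of $\bar\theta_\rho$ gives

$$\theta_\rho(y+\alpha d)\le\theta_\rho(y)-\alpha\Delta+\tfrac L2(1+p\rho)\alpha^2\|d\|^2 .$$

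If $\bar\alpha<\beta$, then $\bar\alpha/\tau$ violates (5). Comparing the two inequalities gives the bound. $\otimes$

## 4. Quasi-Newton Updates

Let $g_0,\dots,g_p$ be convex functions on $R^m$ with locally Lipschitz gradients. For a smooth program we take $g_k=f_k$; in general, $g_k$ may be a smooth part of $f_k$. Let $L_1$ be a Lipschitz constant for all the gradients on the set of points within distance one of $X$.

Suppose that $B$ is positive definite and $d\ne0$. Let $s$ be a positive multiple of $d$ with $y+s\in X$, and put

$$g=g_0+\sum_ku_kg_k,\qquad\gamma=\nabla g(y+s)-\nabla g(y),\qquad \ell=L_1(1+U).$$

The following is a local form of the Baillon–Haddad inequality [4].

**LEMMA 5.** $\|\gamma\|^2\le\ell\langle\gamma,s\rangle$.

*Proof.* If $g$ is twice continuously differentiable, then $\gamma=Hs$, where the mean Hessian $H$ on the segment satisfies $0\preceq H\preceq\ell I$. Hence $H^2\preceq\ell H$. The general case follows by mollifying $g$ and passing to the limit. $\otimes$

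Powell's damping [19] replaces $\gamma$ by $\bar\gamma=(1-\lambda)\gamma+\lambda Bs$, where $\lambda\ge0$ is the least number for which

$$t=\langle\bar\gamma,s\rangle/\langle s,Bs\rangle\ge\tfrac15 .$$

Since $\langle\gamma,s\rangle\ge0$, we have $\lambda\le\frac15$ and $\langle\gamma,s\rangle\le\langle\bar\gamma,s\rangle$. If $\lambda>0$, then $t=\frac15$. The *damped update* with parameter $\phi\ge0$ is

$$B^+=B-\frac{Bss^TB}{\langle s,Bs\rangle}+\frac{\bar\gamma\bar\gamma^T}{\langle\bar\gamma,s\rangle}+\phi\langle s,Bs\rangle vv^T,\qquad v=\frac{\bar\gamma}{\langle\bar\gamma,s\rangle}-\frac{Bs}{\langle s,Bs\rangle}.$$

The choice $\phi=0$ is the damped BFGS update. For that choice it is well known that $B^+$ is positive definite and $\det B^+=t\det B$ [7]. The last term is positive semidefinite, so for every $\phi\ge0$ the matrix $B^+$ is positive definite and

$$\det B^+\ge t\det B.\tag{6}$$

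If $d=0$, we put $B^+=B$.

**THEOREM 2.** Let $0\le\phi\le\bar\phi<1$ and $\omega=\max(\frac15,\bar\phi)^{1/2}$. Then

$$\operatorname{tr}B^+\le\operatorname{tr}B-(1-\omega)\kappa+\frac{6L_1(1+U)}{1-\omega}.\tag{7}$$

*Proof.* We may assume that $d\ne0$. Multiplying $s$ and $\gamma$ by the same positive number does not change $B^+$, so let $\langle s,Bs\rangle=1$. Then $\|Bs\|^2=\kappa$ and $\langle\bar\gamma,s\rangle=t$, and Lemma 5 gives $\|\gamma\|^2\le\ell t$.

Put $\xi=5\lambda\in[0,1]$. Since $\lambda=0$ or $t=\frac15$, we have $v=(1-\lambda)\gamma/t-(1-\xi)Bs$, and

$$\frac{\|\bar\gamma\|}{\sqrt t}\le\sqrt\ell+\frac{\xi}{\sqrt5}\sqrt\kappa,\qquad\|v\|\le\sqrt{5\ell}+(1-\xi)\sqrt\kappa .$$

The convex function $\xi^2/5+\phi(1-\xi)^2$ is at most $\omega^2$ on $[0,1]$. The triangle inequality in $R^2$ and the Cauchy–Schwarz inequality therefore give

$$\frac{\|\bar\gamma\|^2}t+\phi\|v\|^2\le\big(\sqrt{6\ell}+\omega\sqrt\kappa\big)^2\le\frac{6\ell}{1-\omega}+\omega\kappa .$$

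The left side equals $\operatorname{tr}B^+-\operatorname{tr}B+\kappa$. $\otimes$

## 5. The Global Convergence Theorem

Choose $x_0\in X$. A subscript $i$ marks the quantities of Sections 2–4 at iteration $i$, and $V_i=V(x_i)$.

**Algorithm $\mathcal A$:** For $i=0,1,2,\dots$

1) Choose $w_i\in W$ and a symmetric positive semidefinite $B_i$. Find a solution $z_i$ of $\bar{\mathcal C}(x_i,w_i,B_i)$ and a multiplier vector $u_i$. Let $d_i=z_i-x_i$.

2) Choose $\rho_i>0$, with $\rho_i\ge\rho_{i-1}$ if $i\ge1$.

3) Choose $\alpha_i\ge0$ such that $x_{i+1}=x_i+\alpha_id_i$ lies in $X$ and $\theta_{\rho_i}(x_{i+1})\le\theta_{\rho_i}(x_i+\bar\alpha_id_i)$.

Step 3 allows both backtracking and exact line search. We write $\rho_\infty=\lim\rho_i\le\infty$, and consider three rules for step 2.

- *Fixed rule:* $\rho_i=\rho$.
- *Averaging rule:* $\rho_i=\max\{\rho_{i-1},\ 2+\frac2{i+1}\sum_{j\le i}\|u_j\|_\infty\}$, with $\rho_{-1}=2$.
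- *Maximum rule:* $\|u_i\|_\infty+\delta\le\rho_i\le b(1+\max_{j\le i}\|u_j\|_\infty)$, for some constants $\delta,b>0$.

The last includes the usual choice $\rho_i=\max(\rho_{i-1},\|u_i\|_\infty+\delta)$.

Our only hypothesis on the matrices is the *curvature condition*: there are constants $A\ge1$ and $A_0$ such that

$$\sum_{i<n}\kappa_i\le A_0+A\sum_{i<n}(1+U_i)\qquad\text{for all }n.\tag{8}$$

By *damped updating* we mean that $B_0$ is positive definite and $B_{i+1}=B_i^+$, with $0\le\phi_i\le\bar\phi<1$. Here $s_i=x_{i+1}-x_i$ if $\alpha_i>0$, and $s_i=d_i$ otherwise. Under the maximum rule, (2) shows that $\alpha_i>0$ whenever $d_i\ne0$.

**LEMMA 6.** Damped updating satisfies (8), with $A$ depending only on $L_1$ and $\bar\phi$. Condition (8) also holds for any bounded sequence of matrices. If the $g_k$ are twice continuously differentiable, it holds when $B_i$, for $i\ge1$, is the Hessian at $x_i$ of $g_0+\sum_k(u_{i-1})_kg_k$.

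*Proof.* For the first assertion, sum (7) and use $\operatorname{tr}B_n\ge0$. The others follow from $\kappa_i\le\|B_i\|$, which in the last case is at most $L_1(1+U_{i-1})$. $\otimes$

The next lemma requires no hypothesis on the matrices. Its proof uses the shifted and scaled penalty function familiar from the analysis of penalty updates; see, for example, [6].

**LEMMA 7.** Let $\underline f=\min_Xf_0$ and $\Psi_i=V_i+(f_0(x_i)-\underline f)/\rho_i$. Then $\{\Psi_i\}$ converges, and

$$\limsup\Delta_i/\rho_i\le0,\qquad\limsup V_i\le\Omega/\rho_\infty .$$

*Proof.* Since $\rho_{i+1}\ge\rho_i$, step 3 gives

$$\Psi_i-\Psi_{i+1}\ge\eta\bar\alpha_i\Delta_i/\rho_i\ge0.$$

As $\Psi_i\ge0$, the sequence converges and $\bar\alpha_i\Delta_i/\rho_i\to0$.

Suppose that, along a subsequence, $\Delta_i/\rho_i\to\Delta'>0$ and $(x_i,z_i,w_i)\to(y,z,w)$. Let $\chi=f_0/\rho_\infty+V$, and let $\bar\chi$ be its model at $(y,w)$. By continuity, $\bar\chi(z)-\bar\chi(y)=-\Delta'$, so Lemma 3 gives $D_{z-y}\chi(y)\le-\Delta'$. Hence some $\alpha=\beta\tau^j$ satisfies

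$$\chi(y+\alpha(z-y))<\chi(y)-\eta\alpha\Delta'.$$

By continuity again, this $\alpha$ satisfies (5) at all late iterations of the subsequence. There $\bar\alpha_i\ge\alpha$, which contradicts $\bar\alpha_i\Delta_i/\rho_i\to0$.

The last assertion follows from $V_i\le(\Delta_i+\Omega)/\rho_i$. $\otimes$

We can now close the feedback loop between matrices and multipliers.

**LEMMA 8.** Suppose that (8) holds and $\limsup V_i<1/(4Ac_1)$. Let $K_0=6A^2c_1^2$. Then $A(1+U_i)\le(K_0+\kappa_i)/2$ for all large $i$, and

$$\limsup_{n\to\infty}\frac1n\sum_{i<n}\kappa_i\le K_0 .$$

*Proof.* By (4), for large $i$,

$$A(1+U_i)\le A+Ac_1+Ac_1\sqrt{\kappa_i}+\frac{\kappa_i}4\le3A^2c_1^2+\frac{\kappa_i}2 .$$

Substitute this in (8), and move the terms $\kappa_i/2$ to the left side. $\otimes$

**LEMMA 9.** Suppose that the models have quadratic error, that $0\le\rho^*<\rho_\infty$, and that $\theta_{\rho^*}\ge f^*$ on $X$. Choose $i_0$ with $\rho_{i_0}>\rho^*$, and for $i\ge i_0$ put

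$$e_i=\theta_{\rho_i}(x_i)-f^*,\qquad\Phi_i=e_i/(\rho_i-\rho^*).$$

Then $\{\Phi_i\}$ is nonincreasing, $V_i\le\Phi_i$, and $c\rho_i\Phi_i\le e_i\le\rho_i\Phi_i$. Whenever $\Delta_i>0$,

$$\Phi_i-\Phi_{i+1}\ge c\,\frac{\Delta_i}{\rho_i}\min\Big\{1,\frac{\Delta_i}{\rho_i\|d_i\|^2}\Big\}\ge c\Big(\frac{\Delta_i}{\rho_i}\Big)^2.\tag{9}$$

*Proof.* We have $\Phi_i=V_i+(\theta_{\rho^*}(x_i)-f^*)/(\rho_i-\rho^*)$, and the numerator is nonnegative. Thus $V_i\le\Phi_i$, and increasing the penalty parameter cannot increase this expression. Step 3 therefore gives $\Phi_i-\Phi_{i+1}\ge\eta\bar\alpha_i\Delta_i/\rho_i$. Now apply Lemma 4, and note that $\|d_i\|$ and $\Delta_i/\rho_i$ are bounded. The bounds on $e_i$ hold because $1-\rho^*/\rho_i\ge1-\rho^*/\rho_{i_0}>0$. $\otimes$

We will combine (9) with the following consequence of the convexity of $t^{-\nu}$ for $\nu>0$, where $0^{-\nu}=\infty$:

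$$\Phi_{i+1}\le\Phi_i-c\Phi_i^{1+\nu}\quad\text{implies}\quad\Phi_{i+1}^{-\nu}\ge\Phi_i^{-\nu}+\nu c.\tag{10}$$

Here is the main result.

**THEOREM 3.** Let $\mathcal C$ be superconsistent, let $X$ be compact and convex, and let the matrices in Algorithm $\mathcal A$ satisfy (8).

i) Under the fixed rule with $\rho\ge\bar\rho=\max(5Ac_1\Omega,\ 9A^2c_1^2)$, we have $\operatorname{dist}(x_i,S)\to0$.

ii) Under the averaging rule, $\{\rho_i\}$ is bounded and $\operatorname{dist}(x_i,S)\to0$.

iii) Under the maximum rule, $V(x_i)\to0$. If $\{\rho_i\}$ is bounded, then $\operatorname{dist}(x_i,S)\to0$. If the models have quadratic error, then, whether or not $\{\rho_i\}$ is bounded,

$$\frac1n\sum_{i<n}\operatorname{dist}(x_i,S)\to0 .$$

*Proof.* Given $K,\delta>0$, call $i$ *regular* if $\kappa_i\le K$ and $\|u_i\|_\infty+\delta\le\rho_i$. We first show that in all three cases

(a) the means of $\{\kappa_i\}$ are bounded, so that $\kappa_i=O(i)$;

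(b) for suitable $K$ and $\delta$, the regular indices have positive lower density.

In case i), Lemma 7 gives $\limsup V_i\le1/(5Ac_1)$, so Lemma 8 yields (a). The set $\{i:\kappa_i\le2K_0\}$ has lower density at least $\frac12$. By Lemma 8, its large members satisfy $1+U_i\le\frac32K_0\le\rho$. This proves (b), with $\delta=1$.

Consider cases ii) and iii). If $\rho_\infty=\infty$, then $V_i\to0$ by Lemma 7, and Lemma 8 yields (a). If $\rho_\infty<\infty$, then either rule forces the means of $\{U_i\}$ to be bounded, and (8) yields (a). In case iii), (b) now follows from Markov's inequality.

In case ii), (a) and (4) show that the means of $\{U_i\}$ are bounded, so $\rho_\infty<\infty$. The means of $\|u_i\|_\infty$ are at most $\rho_\infty/2-1$. Hence $\{i:\|u_i\|_\infty\le\rho_\infty-1\}$ has lower density at least $\frac12$. Taking $\delta=\frac12$ and $K$ large proves (b).

*Suppose now that $\rho_\infty<\infty$.* For regular $i$, (2) gives $0\le a_i+\delta V_i\le\Delta_i$, and $\|r_i\|^2\le Ka_i$. By Lemma 7, the quantities $\Delta_i$, $V_i$, and $r_i$ therefore tend to zero along the regular indices.

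Pass to a subsequence of regular indices with $(x_i,w_i,u_i)\to(y,w,u)$. Then $V(y)=0$ and $\|u\|_\infty\le\rho^*$, where $\rho^*=\rho_\infty-\delta$. Also

$$\bar f_0(z_i,x_i,w_i)=\theta_{\rho_i}(x_i)-\Delta_i\to f_0(y).$$

Taking limits in (1) gives $f_0(y)\le\bar\theta_{\rho^*}(x)$ for all $x\in X$, where the models are formed at $(y,w)$. By Lemma 3, the feasible point $y$ minimizes $\theta_{\rho^*}$ over $X$. Hence $y\in S$, and $\theta_{\rho^*}\ge f^*$ on $X$.

Since $\{\Psi_i\}$ converges, so does $\{\theta_{\rho_\infty}(x_i)\}$, and the subsequence shows that its limit is $f^*$. Every cluster point $\tilde x$ of $\{x_i\}$ thus satisfies

$$f^*=\theta_{\rho_\infty}(\tilde x)=\theta_{\rho^*}(\tilde x)+\delta V(\tilde x)\ge f^*+\delta V(\tilde x).$$

So $\tilde x\in S$. By compactness, $\operatorname{dist}(x_i,S)\to0$.

*It remains to treat case iii) with $\rho_\infty=\infty$.* We already know that $V_i\to0$. By (a) and (4), $U_i=o(i)$, and hence $\rho_i=o(i)$. Let $\rho^*$ be the maximum norm of a Lagrange multiplier vector of $\mathcal C$, so that $\theta_{\rho^*}\ge f^*$ on $X$. Assume quadratic error, so that Lemma 9 applies.

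Fix $\epsilon,K'>0$, and let $I=\{i\ge i_0:\kappa_i\le K',\ e_i\ge\epsilon\}$. For $i\in I$, Lemma 2 gives $\Delta_i\ge ce_i\ge c\rho_i\Phi_i$, with $c$ depending on $\epsilon$ and $K'$. By (9) and (10), the nondecreasing sequence $\{1/\Phi_i\}$ increases by at least a positive constant at each $i\in I$. On the other hand, $1/\Phi_i\le\rho_i/\epsilon$ for $i\in I$. Therefore $I$ has at most $1+C\rho_n=o(n)$ members below $n$.

By (a), the set $\{i:\kappa_i>K'\}$ has upper density at most $C/K'$, with $C$ independent of $K'$. Letting $K'\to\infty$, we see that $\{i:e_i\ge\epsilon\}$ has density zero for every $\epsilon>0$. Now $f_0(x_i)-f^*\le e_i$ and $V_i\to0$. By compactness, $\{i:\operatorname{dist}(x_i,S)\ge\epsilon\}$ also has density zero for every $\epsilon>0$. Since the distances are bounded, their means tend to zero. $\otimes$

**COROLLARY 3.1.** Suppose that $f_0,\dots,f_p$ have locally Lipschitz gradients. Use their linearizations as models, and use damped updating with $g_k=f_k$. Then all conclusions of Theorem 3 hold for every $x_0\in X$ and every positive definite $B_0$, and $\bar\rho$ depends on neither.

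*Proof.* The models have quadratic error, and Lemma 6 gives (8). $\otimes$

The next corollary contains Theorem 6 of [23]. If that algorithm stops, we regard it as repeating its last iteration forever.

**COROLLARY 3.2.** Let $\mathcal C$ and its subproblems be posed over $R^m$, with $B_i=0$. Suppose that $\mathcal C$ is superconsistent, that $f_0$ is bounded below, and that the feasible region is bounded. Suppose that every subproblem has a nonempty and bounded solution set. Then for each compact set $T$ there is a $\rho_T$ with the following property. If $x_0\in T$, $\rho\ge\rho_T$, and $\alpha_i$ minimizes $\theta_\rho(x_i+\alpha d_i)$ over a fixed interval $[0,\beta']$ with $\beta'>0$, then $\operatorname{dist}(x_i,S)\to0$.

*Proof.* For $\rho\ge1$, monotonicity of $\theta_\rho(x_i)$ gives $V_i\le V_0+f_0(x_0)-\inf f_0$. So the iterates lie in a level set $Y$ of $V$ that is independent of $\rho$ and of $x_0\in T$. This set is compact (Corollary 8.7.1, [22]).

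We claim that the subproblem solutions for $(y,w)\in Y\times W$ form a bounded set. Otherwise there are $(y_j,w_j)\to(y,w)$ and solutions $z_j$ with $\|z_j\|\to\infty$ and $(z_j-x^0)/\|z_j-x^0\|\to v$. On the segment from $x^0$ to $z_j$, the constraints of the $j$th subproblem hold and its objective is at most its value at $x^0$. In the limit, every $\bar f_k(\cdot,y,w)$ is bounded above on the ray from $x^0$ in direction $v$. Hence $v$ is a common direction of recession (Theorem 8.6, [22]), contrary to the hypothesis on the solution sets.

Let $X$ be a ball containing $Y$ and all these solutions. The run is then a run of Algorithm $\mathcal A$ on $X$ with $\beta=\min(1,\beta')$, and (8) holds with $A=1$. Apply Theorem 3 i). $\otimes$

## 6. Rates of Convergence

Throughout this section, one of the cases i)–iii) of Theorem 3 is in force and the models have quadratic error. The proof of Theorem 3 then supplies (a), (b), and a number $\rho^*$ to which Lemma 9 applies. We write $h_i=\operatorname{dist}(x_i,S)$.

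**THEOREM 4.**

i) If $\{\rho_i\}$ is bounded, then $|f_0(x_i)-f^*|+V_i=O(i^{-1/3})$.

ii) Suppose that, for some $\rho',\mu>0$,

$$\theta_{\rho'}(x)-f^*\ge\mu\operatorname{dist}(x,S)^2\qquad\text{for all }x\in X.\tag{11}$$

Then, under all three rules, $h_i\to0$, $V_i=O(1/i)$, and $U_i+\rho_i=O(\sqrt i)$.

*Proof.* i) Here $\{e_i\}$ is bounded, so Lemma 2 gives $\Delta_i\ge ce_i^2\ge c\Phi_i^2$ for regular $i\ge i_0$. By (9), (10) with $\nu=3$, and (b), we get $\Phi_i=O(i^{-1/3})$. Finally, $V_i\le\Phi_i$ and $-\rho^*V_i\le f_0(x_i)-f^*\le e_i$.

ii) For $i\ge i_0$ we have $\mu h_i^2\le e_i+\rho'V_i\le Ce_i$. Lemma 2 then gives

$$\Delta_i\ge ce_i\ge c\rho_i\Phi_i\qquad\text{for regular }i\ge i_0.\tag{12}$$

By (9), (10) with $\nu=1$, and (b), we get $V_i\le\Phi_i=O(1/i)$. Since $\kappa_i=O(i)$, (4) gives $U_i=O(\sqrt i)$, and so $\rho_i=O(\sqrt i)$. Hence $h_i^2\le C\rho_i\Phi_i\to0$. $\otimes$

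From now on we are in the setting of Corollary 3.1, and the $f_k$ are twice continuously differentiable. Let $z^*\in S$ and $\mathcal L(x,u)=f_0(x)+\sum_ku_kf_k(x)$; derivatives of $\mathcal L$ are taken in $x$. Define

$$E(x,y,u)=\langle\nabla f_0(y),x-y\rangle+\sum_ku_k\big(f_k(y)+\langle\nabla f_k(y),x-y\rangle\big).$$

The nonempty set $\Lambda$ of Lagrange multipliers of $\mathcal C$ consists of those $u\ge0$ with $E(x,z^*,u)\ge0$ for all $x\in X$. Indeed, $x=z^*$ gives complementarity, and what remains is stationarity. From (1) we obtain

$$E(x,x_i,u_i)\ge-\Delta_i-D\|r_i\|\qquad\text{for all }x\in X.\tag{13}$$

A vector $v$ is *critical* if it lies in the tangent cone of $X$ at $z^*$ and $\langle\nabla f_k(z^*),v\rangle\le0$ for $k=0$ and for every active constraint $k$. The *second order sufficient condition* is that $\langle v,\nabla^2\mathcal L(z^*,u)v\rangle>0$ for every $u\in\Lambda$ and every critical $v\ne0$.

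If some $d_i=0$, then $x_i\in S$ by (1), and the algorithm remains there. We exclude this trivial case.

**THEOREM 5.** Suppose that the second order sufficient condition holds at $z^*$. Then, under all three rules, $\{u_i\}$ and $\{\rho_i\}$ are bounded, and $\|x_i-z^*\|$, $\max(0,\Delta_i)$, and $\|r_i\|$ tend to zero R-linearly.

*Proof.* We begin with the standard growth argument. Take $u\in\Lambda$ and $\rho'=\|u\|_\infty+1$. On $X$,

$$\theta_{\rho'}-f^*\ge(\mathcal L(\cdot,u)-f^*)+V,$$

and both terms on the right are nonnegative. Suppose that there are points $y_j\in X\setminus\{z^*\}$ with $\theta_{\rho'}(y_j)-f^*=o(\|y_j-z^*\|^2)$. We may assume that $y_j\to z^*$. Indeed, any other cluster point minimizes $\theta_{\rho'}$, and we may then use points on the segment joining it to $z^*$.

Let $v$ be a cluster point of $(y_j-z^*)/\|y_j-z^*\|$. Both $V(y_j)$ and $\mathcal L(y_j,u)-f^*$ are $o(\|y_j-z^*\|^2)$. Therefore $v$ is critical and, by Taylor's theorem, $\langle v,\nabla^2\mathcal L(z^*,u)v\rangle\le0$. This contradiction shows that $S=\{z^*\}$ and that (11) holds. Thus Theorem 4 ii) and (12) are available.

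By (7), $\operatorname{tr}B_n$ grows at most polynomially, and hence so does $\det B_n$. By (6),

$$\sum_{i<n}\log(5t_i)\le n\log5+O(\log n),$$

where every term of the sum is nonnegative. So $\{i:t_i>M\}$ has upper density at most $\log5/\log(5M)$. Fix $M$ so large that the set $J$ of regular $i\ge i_0$ with $t_i\le M$ has positive lower density. For $i\in J$ we have $\Delta_i\ge a_i>0$, so $s_i=x_{i+1}-x_i$.

We claim that

$$\|d_i\|^2\le C\Delta_i\qquad\text{for }i\in J.\tag{14}$$

If not, then $\Delta_i=o(\|d_i\|^2)$ along a subsequence of $J$. Along it $\Delta_i\to0$ and $r_i\to0$, so $\{u_i\}$ is bounded by (3). We may assume that $u_i\to u$ and $d_i/\|d_i\|\to v$. By (13), $u\in\Lambda$.

By (12), both $h_i^2$ and $\rho_iV_i$ are $O(\Delta_i)=o(\|d_i\|^2)$. This has three consequences.

- We have $(z_i-z^*)/\|d_i\|\to v$, so $v$ is tangent to $X$.
- For each active $k$, $\langle\nabla f_k(x_i),d_i\rangle\le-f_k(x_i)=O(h_i)=o(\|d_i\|)$.
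- We have $\langle\nabla f_0(x_i),d_i\rangle=\rho_iV_i-\Delta_i=o(\|d_i\|)$.

Hence $v$ is critical. But $x_i$ and $x_{i+1}$ tend to $z^*$, so

$$\langle v,\nabla^2\mathcal L(z^*,u)v\rangle=\lim\frac{\langle\gamma_i,s_i\rangle}{\|s_i\|^2}\le\limsup\frac{Ma_i}{\|d_i\|^2}=0 .$$

This contradiction proves (14).

By (9), (12), and (14), $\Phi_{i+1}\le(1-c/\rho_i)\Phi_i$ for $i\in J$. Consequently

$$\Phi_n\le C\exp(-cn/\rho_n).\tag{15}$$

Next, (9) and (2) give, for every $n\ge i_0$,

$$\max(0,\Delta_n)\le C\rho_n\sqrt{\Phi_n},\qquad\|r_n\|^2=\kappa_na_n\le C(n+1)\big(\rho_n\sqrt{\Phi_n}+U_n\Phi_n\big).\tag{16}$$

Since $U_n+\rho_n=O(\sqrt n)$, (15) and (16) imply that $r_n\to0$. By (3), $\{u_n\}$ is bounded, and therefore so is $\{\rho_n\}$. Now (15) shows that $\Phi_n\to0$ R-linearly. The conclusion follows from (16) and $h_n^2\le C\rho_n\Phi_n$. $\otimes$

Under stronger assumptions on the program, the matrix bounds assumed in [11] become conclusions. The proof adapts the argument of Byrd and Nocedal [7] for the Dennis–Moré condition [10] to the damped update.

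**THEOREM 6.** In addition to the hypotheses of Theorem 5, suppose that $X$ is a polytope, that the Hessians of the $f_k$ are Lipschitz on $X$, that $\Lambda=\{u^*\}$, and that $H=\nabla^2\mathcal L(z^*,u^*)$ is positive definite. If $\phi_i=0$ for all $i$, then $\{B_i\}$ and $\{B_i^{-1}\}$ are bounded, and

$$\|x_i+d_i-z^*\|=o(\|x_i-z^*\|).$$

*Proof.* The set $\Lambda$ is defined by $u\ge0$ and the finitely many linear inequalities $E(x,z^*,u)\ge0$, where $x$ ranges over the vertices of $X$. By (13) and Theorem 5, $u_i$ violates these by amounts that tend to zero R-linearly. By Hoffman's lemma [12], the distance to the solution set of a consistent linear system is at most a constant times the largest violation. Hence $u_i\to u^*$ R-linearly.

By (b), $\|u^*\|_\infty<\rho_\infty$. So for large $i$, (2) gives $\Delta_i>0$, and $s_i=x_{i+1}-x_i$. It follows that $\|\gamma_i-Hs_i\|\le\epsilon_i\|s_i\|$ with $\sum\epsilon_i<\infty$.

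The update is invariant under linear changes of variables. We may thus assume that $H=I$, and compute $\kappa_i$ in the new variables. Put $q_i=a_i/\|d_i\|^2\le\kappa_i$ and $\psi_i=\operatorname{tr}B_i-\log\det B_i\ge0$. If $\lambda_i=0$, then

$$\psi_{i+1}-\psi_i=-(\kappa_i-q_i)-(q_i-1-\log q_i)+O(\epsilon_i).$$

If $\lambda_i>0$, then $\kappa_i\ge q_i\ge5(1-\epsilon_i)$. Convexity of $(v,t)\mapsto\|v\|^2/t$ for $t>0$ then gives, for large $i$,

$$\psi_{i+1}-\psi_i\le(1-\lambda_i)\big(1+O(\epsilon_i)-\kappa_i\big)+\log5\le-\tfrac{16}5+\log5+O(\epsilon_i)\le-1 .$$

Summing, we find that damping occurs only finitely often, that $\{\psi_i\}$ is bounded, and that $q_i\to1$ and $\kappa_i\to1$. Hence $\{B_i\}$ and $\{B_i^{-1}\}$ are bounded, and

$$\|r_i-d_i\|^2/\|d_i\|^2=\kappa_iq_i-2q_i+1\to0 .$$

Let $v_i=z_i-z^*$. Adding the stationarity conditions of the subproblem and of $\mathcal C$ gives

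$$\langle\nabla\mathcal L(x_i,u_i)-\nabla\mathcal L(z^*,u^*)+r_i,\ v_i\rangle\le0 .$$

Now $\nabla\mathcal L(x_i,u^*)-\nabla\mathcal L(z^*,u^*)+r_i=v_i+o(h_i+\|v_i\|)$. With the models formed at $x_i$, we obtain

$$\|v_i\|^2+\sum_k(u_i-u^*)_k\big(\bar f_k(z_i)-\bar f_k(z^*)\big)\le o(h_i+\|v_i\|)\,\|v_i\| .$$

By complementarity, $(u_i-u^*)_k(\bar f_k(z_i)-f_k(z^*))\ge0$. Also $f_k(z^*)-\bar f_k(z^*)=O(h_i^2)$, so the sum is at least $-o(h_i^2)$. Therefore $\|v_i\|=o(h_i)$. $\otimes$

## 7. Concluding Remarks

The first power of the multipliers in (8) cannot be replaced by any higher power. Let $X=[-1,1]$ and $f_0(x)=f_1(x)=x$, so that $S=\{-1\}$. Use exact models, $x_0=1$, backtracking with $\beta=\frac12$, and $B_i=2^{Ni}$ with $N>1$. For any penalty parameters we obtain

$$x_i=2^{-i},\qquad z_i=0,\qquad 1+u_i=2^{(N-1)i}.$$

Thus $\kappa_i=(1+U_i)^{N/(N-1)}$, where the exponent can be as close to one as we please, and yet $x_i\to0\notin S$.

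Nor can superconsistency be weakened in Theorem 3 to the existence of Lagrange multipliers. Keep $X$, $f_0$, and $x_0$, and let $f_1(x)=\max(0,x)^2$. Use linear models, backtracking with $\beta=1$ and $\eta\le\frac34$, and $B_i=2^{i+2}$. For any penalty parameters we obtain $x_i=2^{-i}$, $z_i=x_i/2$, and $\kappa_i=8u_i$. So (8) holds, and zero is a multiplier of the program, but again $x_i\to0\notin S$.

Compactness of $X$ matters because it bounds the directions when $B_i$ is nearly singular. Suppose the feasible region is bounded but no bounds are imposed on the subproblems. Then parts ii) and iii) of Theorem 3 apply to any run in which $\{x_i\}$ and $\{z_i\}$ stay bounded, since such a run is also a run on a large ball. We do not claim that these sequences always stay bounded.

Under the maximum rule with $\rho_i\to\infty$, and without (11), we have proved convergence only in the mean. Our estimates do not exclude rare excursions just after a large increase of the parameter. The averaging rule removes this possibility. We have not treated penalty weights that may decrease, as those of [19] can. When $S$ has more than one point, we do not assert that $\{x_i\}$ has a single limit.

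Theorem 6 concerns the full step $x_i+d_i$, which the line search may reject because of the Maratos effect [17]. It does not assert superlinear convergence of the iterates. Finally, Theorem 2 excludes the DFP update $\phi=1$ and requires the secant vectors to come from smooth functions. Recent examples show that, even without constraints, undamped DFP can fail on strongly convex functions [14], and BFGS can fail when applied directly to nonsmooth convex functions [24].
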